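# Distribution-Free Distributed Inference for High Quantiles: The Range of the Oracle Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantiles with return period $T\gg m$ are commonly estimated by pooling $k$ samples of size $m$ under a shared tail model. This paper determines how far such extrapolation can be guaranteed by the data alone. We construct distributed confidence intervals which, with probability $1-\delta$, cover a fraction $1-\alpha$ of the $k$ machine-specific quantiles. The guarantee holds in finite samples, for independent observations from arbitrary continuous distributions.

Suppose that the tails happen to be heavy and proportional, and that $k$, $m/\log k$ and $T/m$ tend to infinity. If $T=o(m\sqrt k)$, two numbers per machine give intervals asymptotically as short as those of an oracle that knows the common tail and uses the same thresholds. Otherwise, no procedure with our coverage guarantee achieves this, even with access to all data.

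We also let $s=o(k/\log^2k)$ machines depart arbitrarily from the model, for $T\gg m\log^2(2+s)$. Under a second order condition on the others, intervals of bounded relative length exist up to $T$ of order $m\sqrt{k/(1+s)}\,\log(2+s)$, and no further.

*Keywords:* Distributed inference, High quantile, Oracle property, Distribution-free inference, Heteroscedastic extremes

## 1 Introduction

A bank or a weather station rarely holds a record long enough to contain the event it must guard against. The usual remedy is to combine many records. When these cannot be shared, each machine sends a short summary to a central machine. Such a procedure has the oracle property if it performs asymptotically as well as an infeasible benchmark.

Chen et al. (2022a) gave conditions for the oracle property of the average of local Hill estimators. Their theory has been extended to tail empirical processes (Chen et al., 2021), to bias correction (Chen et al., 2022b), and to optimal weights and high quantiles (Daouia et al., 2024). These results take a tail model for granted. The distributions lie in a max-domain of attraction, obey a second order condition and share an extreme value index, as in the heteroscedastic extremes of Einmahl et al. (2016). Regional frequency analysis rests on a similar premise (Hosking and Wallis, 1997). The uniform intervals of Sasaki and Wang (2022) likewise require a class of nearly Pareto tails.

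The model concerns levels that a typical machine has never observed, so no single machine can check it. We ask whether the machines can check it jointly. Can one keep the oracle's precision when the model is true, and remain correct when it is false?

Machine $j$ holds $m$ independent observations from a continuous distribution $F_j$ on $(0,\infty)$, for $j=1,\dots,k$. The machines are independent, and $n=mk$. Write $S_j=1-F_j$. The targets are the high quantiles
$$U_j(T)=\inf\{x:S_j(x)\le 1/T\},\qquad T\gg m .$$
Altering one $F_j$ above its $(1-2/T)$-quantile changes the data with probability at most $2m/T$. A useful guarantee for one prescribed machine is therefore impossible, and we ask for a guarantee for most machines. Fix $\alpha\in(0,1/4)$ and $\delta\in(0,1)$. Intervals $I_1,\dots,I_k$ computed from the data are **honest** if
$$\mathbb P\big(\#\{j:U_j(T)\notin I_j\}\le\alpha k\big)\ge1-\delta\quad\text{for all }F_1,\dots,F_k. \tag{1.1}$$

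We construct honest intervals and study them when all but $s$ machines follow the usual model. The answer involves three quantities:
$$T_r=m\Big(\frac{k}{1+s}\Big)^{1/r}\log(2+s)\quad(r=1,2),\qquad \ell(T)^2=\frac{T}{m\sqrt k}+\frac{sT^2}{km^2\log^2(2+s)} .$$
We abbreviate $\ell=\ell(T)$. Note that $\ell\to0$ exactly when $T=o(T_2)$. Let each machine use $d$ exceedance ratios. Under the growth conditions of Section 2.2, the findings are as follows.

1. Suppose that the error of the tail approximation is $o(d^{-1/2})$. Then honesty and the oracle property are compatible **if and only if** $d\ell^2\to0$. For $s=0$ and fixed $d$, this reads $T=o(m\sqrt k)$.
2. Suppose that the tails are Pareto with index $\gamma$, up to a polynomially small error. For $T_2\lesssim T\ll T_1$, the best attainable length on the logarithmic scale is $\gamma\log(T/T_2)+O(1)$.
3. Beyond a large multiple of $T_1$, no bound on the length is possible.

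The positive results use $O(\log(2+s))$ scale-free numbers per machine. The negative results apply to all procedures. Thus, with $s=0$, a statistician who knows that the machines are identical can bound quantiles from both sides, up to a constant factor, as far as $T\asymp mk$. One who must learn this from the data reaches $m\sqrt k$, and well below that level loses nothing asymptotically against the oracle.

Several of our tools come from other problems.

- Counting coincidences, and the associated $\sqrt k$ barrier, are familiar from uniformity testing (Paninski, 2008).
- The closest work on inference is Lee and Barber (2021), who use repeated observations to obtain distribution-free intervals for a regression function. Applied to exceedance probabilities at fixed thresholds, their rate is an additive error of order $(m\sqrt k)^{-1/2}$. Our problem needs a small relative error at probability $1/T$, at data-dependent thresholds.
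- Deriving average coverage from moment bounds is the approach of Armstrong et al. (2022).
- Polynomial estimators and moment matching are used as in Wu and Yang (2019) and Canonne et al. (2022). The latter treat testing with an $\ell_1$ tolerance, with bounds that match up to a logarithm. Our tolerance counts machines, and our bounds match including the logarithm.

Intervals built from a variance bound normally lose a constant factor through Chebyshev's inequality. We avoid this loss by splitting the exceedance probability into two factors. The first carries the sampling noise and has a known law for every $F_j$. The second is nearly constant across machines under the model, and only this factor has to be checked.

Section 2 constructs the intervals and establishes their properties. Section 3 gives the lower bounds. Section 4 contains the proofs.

## 2 Main Results: Honest Intervals

Let $Y_j$ be the $(d+1)$-th largest observation in machine $j$, where $d<m$. Define
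$$V_j=S_j(Y_j),\qquad \pi_j(K)=S_j(KY_j)/S_j(Y_j),\quad K\ge1 .$$
The splitting just mentioned is $S_j(KY_j)=V_j\,\pi_j(K)$. Whatever the $F_j$, the $V_j$ are i.i.d. Beta$(d+1,m-d)$. Denote their distribution function by $G$ and its $q$-quantile by $v_q$.

### 2.1 Construction and finite sample coverage

Choose an integer $s\ge0$, the number of deviating machines to be tolerated. Put
$$L=1+\lfloor\log(1+s)/28\rfloor,\qquad b=4L-2,\qquad g=\lfloor d/b\rfloor,\qquad u(a)=1-(1-a)^g,$$
and assume $d\ge b$.

**Local step.** Machine $j$ lists its $d$ observations above $Y_j$ in their original sample order. It divides the first $bg$ of them into $b$ groups of size $g$. It transmits the $b$ group maxima, each divided by $Y_j$. Let $N_j(K)$ be the number of these reports that exceed $K$.

**Central step.** Let $\varphi$ be the Fejér polynomial of degree $L-1$, given by $\varphi(\sin^2y)=\{\sin(Ly)/(L\sin y)\}^2$. Set
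$$h(x)=\frac{L^2}{2}\int_0^x\varphi(y)^2\,dy .$$
This polynomial is nearly linear close to zero and then saturates, which limits the influence of deviating machines.

For $f(x)=\sum_{i\le b}f_ix^i$, put $\hat f(N)=\sum_if_i\binom Ni/\binom bi$. If $N$ is Binomial$(b,x)$, then $\mathbb E\hat f(N)=f(x)$. For $r=1,2$, define
$$H_r(K)=\sum_{j=1}^k\widehat{h^r}(N_j(K)),\qquad \psi_r(x)=\begin{cases}(64b^3x)^r,&64b^3x\le1,\\ e^{6b},&\text{otherwise},\end{cases}$$
and
$$z=L^2m/T,\qquad t_r=\sqrt{kz^r}+t_0e^{7b},$$
where $t_0>0$ is a constant. When $s=0$, $4H_2(K)$ is simply the number of machines whose two reports both exceed $K$.

Write $\nu(f)=\int f\,d\nu$. Let $\mathcal M(K)$ be the set of measures $\nu$ on $[0,1]$ with total mass $k$ such that
$$|H_r(K)-\nu(h^r)|\le\frac{64}{\delta}\Big(t_r+\frac{\nu(\psi_r)}{t_r}\Big),\qquad r=1,2. \tag{2.1}$$
This will be a confidence set for the measure $\nu_K$ that places unit mass at each $u(\pi_j(K))$.

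Put $e_k=\sqrt{k\log(4/\delta)/2}$. Call $K\ge1$ *upper admissible* if, for some $v\in(1/T,1)$,
$$k\{1-G(v)\}+e_k+\sup_{\nu\in\mathcal M(K)}\nu\{x:x>u(1/(Tv))\}\le\alpha k/2. \tag{2.2}$$
Call it *lower admissible* if, for some such $v$,
$$kG(v)+e_k+\sup_{\nu\in\mathcal M(K)}\nu\{x:x<u(1/(Tv))\}\le\alpha k/2. \tag{2.3}$$
Let $K^+$ be the infimum of the upper admissible values and $K^-$ the supremum of the lower admissible values. Throughout, $\sup\emptyset=0$ and $\inf\emptyset=\infty$. The central machine announces $K^\pm$, and machine $j$ uses
$$\hat I_j=[K^-Y_j,\;K^+Y_j].$$

**Theorem 2.1.** For all $k$, $s$, $m>d\ge b$, $T>1$ and $t_0>0$, the intervals $\hat I_1,\dots,\hat I_k$ are honest.

In particular, coverage does not depend on a correct choice of $s$. From now on, $t_0$ is a sufficiently large constant depending only on $\alpha$ and $\delta$. The numerical constants are chosen to keep the proofs short and are very conservative.

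### 2.2 The oracle property

All limits are taken as $n\to\infty$. The distributions and $k,m,d,s,T$ may depend on $n$.

**Condition A.** $k\to\infty$, $m/\log k\to\infty$, $s=o(k/\log^2k)$, $2+\log(1+s)\le d=o(m)$ and $T/\{m\log^2(2+s)\}\to\infty$.

The working model says that most machines have nearly the same law of exceedance ratios.

**Condition B.** There are a set $J$ of at least $k-s$ machines, a sequence $\omega\to0$, and a continuous nonincreasing function $\pi$ with $\pi(1)=1$ and $\pi(\infty)=0$, such that
$$\sup_{K:\,\pi(K)\ge1/T}\ \frac1k\sum_{j\in J}\Big(\frac{\pi_j(K)}{\pi(K)}-1\Big)^2=O_P(\omega^2).$$
Both $J$ and $\pi$ may depend on $n$.

**Proposition 2.1.** Assume Condition A, and let $\sigma_j>0$ be arbitrary scales.

(i) Let $S$ be a continuous survival function that is regularly varying with index $-1/\gamma<0$. Suppose that $S_j(\sigma_jx)/S(x)\to c_j$ as $x\to\infty$, uniformly in $j\in J$ and $n$, with $c_j$ bounded away from $0$ and $\infty$. Then Condition B holds.

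(ii) Suppose that $U_j(t)=\sigma_jt^\gamma\{1+O(t^{-\beta})\}$ as $t\to\infty$, uniformly in $j\in J$ and $n$, where $\gamma,\beta>0$. Then Condition B holds with $\pi(K)=K^{-1/\gamma}$ and $\omega=(d/m)^\beta$.

Part (i) contains the heteroscedastic model of Chen et al. (2022a). Part (ii) contains their second order conditions when both second order indices are negative.

Let $\kappa(a)=\inf\{K\ge1:\pi(K)\le a\}$. An oracle that trusts the model and knows $\pi$ would use the equal-tailed interval
$$O_j(\alpha)=\Big[\kappa\Big(\frac1{Tv_{\alpha/2}}\Big)Y_j,\ \kappa\Big(\frac1{Tv_{1-\alpha/2}}\Big)Y_j\Big].$$
For Pareto data, $\kappa(a)=a^{-\gamma}$ and $U_j(T)=(TV_j)^\gamma Y_j$. Then $O_j(\alpha)$ is the extrapolation of Weissman (1978) with $\gamma$ known, and its coverage is exactly $1-\alpha$.

Intervals $I_j$ have the **oracle property** if, for every fixed $\alpha'\in(0,\alpha)$,
$$\#\{j:I_j\not\subset O_j(\alpha')\}=o_P(k).$$
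This definition allows no loss of a constant factor in length.

**Theorem 2.2.** Assume Conditions A and B, and $d(\ell^2+\omega^2)\to0$. Then, for every $\alpha'\in(0,\alpha)$,
$$\mathbb P\big(\hat I_j\subset O_j(\alpha')\text{ for all }j\big)\to1 .$$

For example, take $s=0$ and $d=2$ in the model of Proposition 2.1(i). Each machine sends its two largest exceedance ratios, and the oracle property holds for $m\ll T\ll m\sqrt k$. No second order condition is needed.

### 2.3 Longer return periods

Let $|I|=\log(\sup I/\inf I)$ be the logarithmic length of an interval, with $|\emptyset|=0$. All the $\hat I_j$ have the same length.

**Theorem 2.3.** Assume Conditions A and B, with $\pi(K)=K^{-1/\gamma}$ for a fixed $\gamma>0$.

(a) If $T=o(T_2)$, then $|\hat I_j|=O_P(d^{-1/2}+\omega+\ell)$.

(b) If $T_2=O(T)$ and $T=o(T_1)$, then $|\hat I_j|\le\gamma\log(T/T_2)+O_P(1)$.

**Remark 2.1.** Each machine may first transform its data by a continuous, strictly increasing map into $(0,\infty)$, fitted by any method on separate training data. Conditioning on those data shows that Theorem 2.1 still applies. This covers real-valued observations and different indices.

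For instance, suppose that Proposition 2.1(ii) holds with machine-specific indices $\gamma_j$, and that positive training estimates satisfy $\max_{j\in J}|\hat\gamma_j/\gamma_j-1|\log T=O_P(\omega')$ with $\omega'\to0$. If the $\gamma_j$ are bounded away from $0$ and $\infty$, the data $X^{1/\hat\gamma_j}$ satisfy Condition B with $\pi(K)=1/K$ and $\omega=(d/m)^\beta+\omega'$.

## 3 Lower Bounds

Fix $\gamma>0$. Let $\mathcal P(s)$ be the set of $(F_1,\dots,F_k)$ in which at least $k-s$ entries equal the Pareto distribution $1-x^{-1/\gamma}$, $x\ge1$. These configurations satisfy Condition B with $\omega=0$. For $s=0$, the data are i.i.d. Pareto. The procedures in this section may use all $n$ observations and may know $\gamma$.

**Theorem 3.1.** Assume Condition A. Honest intervals with the oracle property along every sequence in $\mathcal P(s)$ exist if and only if $d\ell^2\to0$.

**Theorem 3.2.** Assume Condition A, and let $I_1,\dots,I_k$ be honest. For every $\eta>0$ there are constants $c,C>0$ such that, for all large $n$,
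$$\sup_{\mathcal P(s)}\mathbb P\big(|I_j|\ge\lambda\text{ for at least half of the machines}\big)\ge1-\delta-\eta$$
in each of the following cases:

(a) $T\le T_2$ and $\lambda=c\gamma\ell$;

(b) $T\ge CT_2$ and $\lambda=\gamma\log\{T/(CT_2)\}$;

(c) $T\ge CT_1$ and $\lambda<\infty$ is arbitrary.

Hence the term $\ell$ in Theorem 2.3(a) cannot be improved, and Theorem 2.3(b) is sharp up to the additive constant. Moreover, a few deviating machines matter even though we may miss $\alpha k$ of them. For example, $s=\lfloor\sqrt k\rfloor$ reduces the range of bounded length from $m\sqrt k$ to order $mk^{1/4}\log k$.

## 4 Proofs

The letters $c$ and $C$ denote positive constants that may change between lines. We repeatedly use
$$L\asymp\log(2+s),\qquad L^2\le e^b,\qquad e^{7b}\le e^{14}(1+s),\qquad T_2\le Cm\sqrt k,\qquad T_1\le Cmk .$$

### 4.1 Preliminary

Given $Y_j$, the $d$ observations above it, in sample order, are i.i.d. from $F_j$ conditioned on $(Y_j,\infty)$. Hence, given $Y=(Y_1,\dots,Y_k)$, all reports are independent and continuously distributed, and $N_j(K)$ is Binomial$(b,u(\pi_j(K)))$.

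If $d=o(m)$, then for fixed $0<q<q'<1$,
$$v_q\asymp d/m,\qquad\log(v_{q'}/v_q)\asymp d^{-1/2}. \tag{4.1}$$
It suffices to check this along subsequences on which $d$ is constant or tends to infinity. In the first case, $mV_1$ has a Gamma limit. In the second, $\sqrt d\,(mV_1/d-1)$ has a standard normal limit.

We also use the inequality of the Markov brothers (see Borwein and Erdélyi, 1995). For a polynomial $f$ of degree at most $D$ and $i\ge1$,
$$\sup_{[0,a]}|f^{(i)}|\le\frac{(2D^2/a)^i}{(2i-1)!!}\,\sup_{[0,a]}|f| . \tag{4.2}$$

**Lemma 4.1.** On $[0,1]$ we have $0\le h\le1$ and $0\le h'\le L^2/2$. On $[0,L^{-2}]$ we have $h'\ge2L^2/9$. For $r=1,2$, $\widehat{h^r}(N)=0$ when $N<r$, and
$$|\widehat{h^r}(N)|\le A_N:=\min\{(4b)^N,e^{2b}\},\qquad 0\le N\le b.$$

*Proof.* Since $0\le\varphi(x)\le\min\{1,1/(L^2x)\}$, we have $\int_0^1\varphi^2\le2/L^2$. With $x=\sin^2y$, Fejér's identity and $\sin^2(iy)\le i^2x$ give
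$$\varphi(x)=1-\frac{2}{L^2}\sum_{|i|<L}(L-|i|)\sin^2(iy)\ge1-L^2x/3 .$$
The statements on $h$ follow.

The polynomial $h^r$ has degree at most $b$ and vanishes to order $r$ at zero. By (4.2), its $i$-th coefficient is at most $(4b^2)^i/(2i)!$ in absolute value. Since $\binom Ni/\binom bi\le(N/b)^i$,
$$|\widehat{h^r}(N)|\le\sum_{i\le N}\frac{(4bN)^i}{(2i)!}\le\min\{b^N\cosh(2\sqrt N),\ \cosh(2b)\}\le A_N.\qquad\square$$

**Lemma 4.2.** For $r\in\{1,2\}$ and each $t>0$, there is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le16$ such that
$$|H_r(K)-\nu_K(h^r)|\le\zeta\{t+\nu_K(\psi_r)/t\}\quad\text{for all }K\ge1 .$$

*Proof.* Let $R_1,\dots,R_k$ be independent continuous random variables. Put $\Lambda(K)=\sum_j\mathbb P(R_j>K)$ and $Z(K)=\#\{j:R_j>K\}-\Lambda(K)$. We first show that, for $x>0$,
$$\mathbb E\sup_K\frac{|Z(K)|}{\Lambda(K)+x}\le\frac8{\sqrt x}. \tag{4.3}$$

Arrange the $R_j$ in decreasing order $R_{(1)},R_{(2)},\dots$, so that $w_l=\Lambda(R_{(l)})+x$ is nondecreasing. If exactly $l\ge1$ of the variables exceed $K$, then $\Lambda(K)+x\ge w_l$. Let $\varepsilon_i$ be independent random signs. Symmetrization, summation by parts and Doob's inequality bound the left side of (4.3) successively by
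$$2\,\mathbb E\max_l\frac{|\sum_{i\le l}\varepsilon_i|}{w_l}\le4\,\mathbb E\max_l\Big|\sum_{i\le l}\frac{\varepsilon_i}{w_i}\Big|\le8\Big(\mathbb E\sum_iw_i^{-2}\Big)^{1/2}.$$
The last expectation equals $\int_0^k(y+x)^{-2}dy\le1/x$, which proves (4.3).

Now condition on $Y$. For $r\le i\le b$, apply (4.3) to the $i$-th largest reports of the $k$ machines, with $\sqrt x=t/(2^iA_i)$. Denote the corresponding functions by $Z_i$ and $\Lambda_i$. We obtain variables $\zeta_i$ with $\mathbb E\zeta_i\le8$ such that, for all $K$,
$$A_i|Z_i(K)|\le2^{-i}\zeta_i\{t+4^iA_i^2\Lambda_i(K)/t\}.$$
If $N$ is Binomial$(b,y)$ and $i\ge r$, then
$$4^iA_i^2\,\mathbb P(N\ge i)\le\min\{(64b^3y)^i,e^{6b}\}\le\psi_r(y).$$
Hence $4^iA_i^2\Lambda_i(K)\le\nu_K(\psi_r)$. Finally,
$$H_r(K)-\nu_K(h^r)=\sum_{i=r}^b\{\widehat{h^r}(i)-\widehat{h^r}(i-1)\}Z_i(K),$$
and the $i$-th coefficient is at most $2A_i$ in absolute value. Take $\zeta=2\sum_i2^{-i}\zeta_i$. $\square$

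### 4.2 Proofs for Section 2

*Proof of Theorem 2.1.* By Lemma 4.2 and Markov's inequality, with probability at least $1-\delta/2$ we have $\nu_K\in\mathcal M(K)$ for all $K$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990),
$$\sup_v|\#\{j:V_j\le v\}-kG(v)|\le e_k$$
except with probability at most $2\exp(-2e_k^2/k)=\delta/2$. Suppose that both events occur.

If $U_j(T)>KY_j$, then $V_j\pi_j(K)>1/T$. So, for any $v$, either $V_j>v$ or $\pi_j(K)>1/(Tv)$. If $K$ is upper admissible, (2.2) bounds the number of such $j$ by $\alpha k/2$.

If $U_j(T)<KY_j$, then $V_j\pi_j(K)\le1/T$. So either $V_j\le v$ or $\pi_j(K)<1/(Tv)$. If $K$ is lower admissible, (2.3) bounds the number of such $j$ by $\alpha k/2$.

A miss is defined by a strict inequality, and there are finitely many machines. Both bounds therefore pass to the limits $K^+$ and $K^-$. $\square$

*Proof of Proposition 2.1.* We may take $\sigma_j=1$. For fixed $p\in(0,1)$ and large $n$, Hoeffding's inequality gives
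$$\mathbb P(\max_jV_j>p)\le k\,\mathbb P\{\mathrm{Bin}(m,p)\le d\}\le ke^{-mp^2/2}\to0 .$$
We work on the event $\max_jV_j\le p$, with $p$ as small as needed.

(i) Choose $y_0$ with $S(y_0)=d/m$, and put $\pi(K)=S(Ky_0)/S(y_0)$. Fix a small $\varepsilon>0$. For small $p$ and large $n$, both $y_0$ and all $Y_j$, $j\in J$, exceed any prescribed constant. Then $\pi_j(K)/\pi(K)$ is within a factor $1+\varepsilon$ of
$$\frac{S(KY_j)/S(Ky_0)}{S(Y_j)/S(y_0)} .$$
Let $\rho_j=\max(Y_j/y_0,y_0/Y_j)$. By Potter's bounds (de Haan and Ferreira, 2006, Proposition B.1.9), the numerator and the denominator are each within a factor $(1+\varepsilon)\rho_j^\varepsilon$ of $(Y_j/y_0)^{-1/\gamma}$.

Let $W_j=\max\{mV_j/d,\,d/(mV_j)\}$. Since $mV_j/d\asymp S(Y_j)/S(y_0)$, the same bounds give $\rho_j\le(CW_j)^{2\gamma}$. Consequently, with constants independent of $\varepsilon$,
$$\sup_K|\pi_j(K)/\pi(K)-1|\le(CW_j)^{C\varepsilon}-1\le C'\varepsilon W_j^{1/2}.$$
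Since $\mathbb EW_j\le3$ and $\varepsilon$ is arbitrary, the left side in Condition B is $o_P(1)$.

(ii) If $S_j(y)=1/t$, then $U_j(t)\le y\le U_j(t+)$. Hence $S_j(y)=y^{-1/\gamma}\{1+O(S_j(y)^\beta)\}$ whenever $S_j(y)\le p$. It follows that $K^{1/\gamma}\pi_j(K)-1=O(V_j^\beta)$, uniformly in $K$ and $j\in J$. Finally, $\mathbb EV_j^{2\beta}=O((d/m)^{2\beta})$. $\square$

The next lemma shows that, under the model, every measure in $\mathcal M(K)$ is concentrated.

**Lemma 4.3.** Assume Conditions A and B. Let $a\ge1/T$ be deterministic with $L^2da\to0$. Put $K=\kappa(a)$, $\theta=h(u(a))$, $Q=(h-\theta)^2$ and
$$\Delta(t_1,t_2)=t_2+\theta t_1+kL^2\theta^2/t_2+kL\theta^2/t_1 .$$
Then $\theta\asymp Lda$, and for any measure $\nu$ and $\varepsilon\in(0,1)$,
$$\nu\{x:x\notin[u(a-\varepsilon a),u(a+\varepsilon a)]\}\le C\nu(Q)/(\varepsilon\theta)^2. \tag{4.4}$$
Moreover,
$$\sup_{\nu\in\mathcal M(K)}\nu(Q)\le C\delta^{-1}\Delta(t_1,t_2)+O_P\big(1+s+L\theta\sqrt k+k\theta^2\omega^2\big), \tag{4.5}$$
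$$\sup_{\nu\in\mathcal M(K)}\nu(h)=O_P(t_1+s+k\theta). \tag{4.6}$$
The constants $C$ are absolute.

*Proof.* We have $g\asymp d/L$ and $L^2ga\to0$. By Lemma 4.1, the derivative of $h\circ u$ is at most $CLd$ on $[0,1]$, and for large $n$ it is at least $Ld/C$ on $[0,2a]$. This gives $\theta\asymp Lda$, hence $L\theta\to0$, and also (4.4).

The same upper bound gives $|h(u(\pi_j(K)))-\theta|\le C\theta\,|\pi_j(K)/a-1|$. Since $\pi(K)=a$ and $0\le h\le1$, Condition B yields
$$\nu_K(Q)\le s+O_P(k\theta^2\omega^2),\qquad\nu_K(h)\le s+O_P(k\theta). \tag{4.7}$$

If $64b^3x\le1$, then $64b^3x\le CLh(x)$. Otherwise $h(x)\ge1/(CL)\ge2\theta$, so that $Q(x)\ge1/(2CL)^2$. Combining the two cases gives, on all of $[0,1]$,
$$\psi_2\le CL^2\theta^2+Ce^{7b}Q,\qquad\theta\psi_1\le CL\theta^2+Ce^{7b}Q,\qquad\psi_1\le Ce^{7b}h. \tag{4.8}$$

Let $\hat Q=H_2(K)-2\theta H_1(K)+k\theta^2$. For $\nu\in\mathcal M(K)$, (2.1) and (4.8) give
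$$|\hat Q-\nu(Q)|\le C\delta^{-1}\{\Delta(t_1,t_2)+\nu(Q)/t_0\}.$$
For $t_0\ge2C/\delta$, it follows that $\nu(Q)\le2\hat Q+2C\delta^{-1}\Delta(t_1,t_2)$.

To bound $\hat Q$, apply Lemma 4.2 with $t_r'=\sqrt{k(L\theta)^r}+e^{7b}$. By (4.8),
$$|\hat Q-\nu_K(Q)|=O_P\{\Delta(t_1',t_2')+\nu_K(Q)\},\qquad\Delta(t_1',t_2')\le C(L\theta\sqrt k+1+s).$$
Together with (4.7), this proves (4.5).

In the same way, the last inequality in (4.8) gives $\nu(h)\le2H_1(K)+Ct_1/\delta$ on $\mathcal M(K)$, and $H_1(K)=O_P\{t_1+\nu_K(h)\}$. This proves (4.6). $\square$

*Proof of Theorem 2.2.* Suppose first only that $T=o(T_2)$, and take any $a\asymp m/(dT)$. By Condition A, Lemma 4.3 applies, with $\theta\asymp z/L$ and $z\to0$. Each term of $\Delta(t_1,t_2)$ is $O(z\sqrt k+1+s)$. Moreover,
$$\frac{z\sqrt k+1+s}{k\theta^2}\asymp\frac T{m\sqrt k}+\frac{(1+s)T^2}{km^2L^2}=O(\ell^2).$$
Thus (4.4) and (4.5) give
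$$\sup_{\nu\in\mathcal M(\kappa(a))}\nu\{x:x\notin[u(a-\varepsilon a),u(a+\varepsilon a)]\}=O_P\big(k(\ell^2+\omega^2)/\varepsilon^2\big). \tag{4.9}$$

Now assume $d(\ell^2+\omega^2)\to0$ and fix $\alpha'<\alpha''<\alpha$. Take $a=1/(Tv_{1-\alpha'/2})$ and $v=v_{1-\alpha''/2}$. By (4.1), $1/(Tv)\ge a(1+\varepsilon)$ with $\varepsilon=cd^{-1/2}$. By (4.9), the left side of (2.2) at $K=\kappa(a)$ is $k\alpha''/2+o_P(k)$. So $K^+\le\kappa(a)$ with probability tending to one.

Next take $a=1/(Tv_{\alpha'/2})$ and $v=v_{\alpha''/2}$, so that $1/(Tv)\le a(1-cd^{-1/2})$. The same argument with (2.3) gives $K^-\ge\kappa(a)$ with probability tending to one. $\square$

*Proof of Theorem 2.3.* Let $M=M_n\to\infty$. To obtain the $O_P$ statements, it suffices to prove the bounds below, with probability tending to one, for every such sequence that grows slowly enough. Write $\bar v=v_{1-\alpha/4}$ and $\underline v=v_{\alpha/4}$. We use $v=\bar v$ in (2.2) and $v=\underline v$ in (2.3), so that both first terms equal $\alpha k/4$.

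(a) Take $\varepsilon=M(\ell+\omega)\to0$. Apply (4.9) with $a=1/\{(1+\varepsilon)T\bar v\}$ and with $a=1/\{(1-\varepsilon)T\underline v\}$. This gives
$$K^+\le\{(1+\varepsilon)T\bar v\}^\gamma,\qquad K^-\ge\{(1-\varepsilon)T\underline v\}^\gamma .$$
The claim follows from (4.1).

(b) For the upper endpoint, take $a=1/(MT\bar v)$, which is at least $1/T$ when $M$ grows slowly. Then $\theta\asymp z/(LM)$, whereas $h(u(1/(T\bar v)))\asymp z/L$. By (4.6) and Markov's inequality, the supremum in (2.2) at $K=\kappa(a)$ is
$$k\,O_P\Big(\frac{L(t_1+s)}{kz}+\frac1M\Big)=k\,O_P\Big(\sqrt{\frac T{mk}}+\frac T{T_1}+\frac1M\Big)=o_P(k).$$
Hence $K^+\le(MT\bar v)^\gamma$.

For the lower endpoint, take $a=M/(T_2\underline v)$. Then $1/(T\underline v)\le a/2$ for large $n$. By Condition A, $L^2da\asymp ML\sqrt{(1+s)/k}\to0$ when $M$ grows slowly. So Lemma 4.3 applies, with $k\theta^2\asymp M^2(1+s)$.

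Since $T_2=O(T)$, we have $z\sqrt k=O(L\sqrt{1+s})=O(1+s)$. It follows that each of $t_2$, $\theta t_1$, $L\theta\sqrt k$ and $1+s$ is $o(k\theta^2)$. The other two terms of $\Delta(t_1,t_2)$ sum to at most $2k\theta^2/t_0$.

By (4.5), and (4.4) with $\varepsilon=1/2$, the supremum in (2.3) is at most $k\{C/(\delta t_0)+o_P(1)\}$, with $C$ absolute. For $t_0\ge8C/(\alpha\delta)$, we conclude that $K^-\ge(T_2\underline v/M)^\gamma$. Therefore
$$|\hat I_j|\le\gamma\log(T/T_2)+2\gamma\log M+O(1).\qquad\square$$

### 4.3 Proofs for Section 3

Let $0<p_0\le1/(20m)$ and $x_0=p_0^{-\gamma}$. For $p\in[0,1]$, let $F^p$ be the mixture of the Pareto law conditioned on $[1,x_0]$ and the Pareto law conditioned on $(x_0,\infty)$, with weights $1-p$ and $p$. Thus $F^{p_0}$ is the Pareto law itself. The $(1-1/T)$-quantile $q(p)$ of $F^p$ satisfies
$$q(p)=(Tp/p_0)^\gamma\quad\text{if }p\ge1/T,\qquad q(0)\le x_0. \tag{4.10}$$
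Samples of size $m$ from $F^p$ and $F^{p'}$ are within total variation distance $m|p-p'|$.

Given a prior $\Pi_i$ on $[0,1]$, let $\mathbb P_i$ denote the experiment in which $p_1,\dots,p_k$ are i.i.d. from $\Pi_i$ and machine $j$ samples from $F^{p_j}$. Honest intervals satisfy (1.1) under $\mathbb P_i$ as well.

**Lemma 4.4.** Assume Condition A. For every $\eta\in(0,1)$ there is $c>0$ with the following property for all large $n$. Let $\Pi$ be one of these two priors:

(i) mass $1-w$ at $p_0$ and mass $w/2$ at each of $p_0(1\pm\xi)$, where $w,\xi\in(0,1]$ and $w\xi^2\le c\,\ell(1/p_0)^2$;

(ii) mass $1/2$ at each of $p_0$ and $2/T$, where $p_0\le2/T$ and $T\ge T_1/c$.

Then there are $\epsilon\in[0,\eta s/k]$ and priors
$$\Pi_0=(1-\epsilon)\delta_{p_0}+\epsilon\Pi_0',\qquad\Pi_1=(1-\epsilon)\Pi+\epsilon\Pi_1',$$
with $\delta_{p_0}$ the point mass at $p_0$, such that the laws of the data under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $\eta$. Under $\mathbb P_0$, the configuration belongs to $\mathcal P(s)$ with probability at least $1-\eta$.

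*Proof.* The last statement follows from $k\epsilon\le\eta s$ and Markov's inequality. The number $N$ of observations above $x_0$ in a machine is Binomial$(m,p)$ and is sufficient for $p$. So it is enough to compare the laws of these counts. If $f(p)=\mathbb E_p\chi(N)$ with $0\le\chi\le1$, differentiating the binomial sum gives
$$|f^{(i)}|\le(2m)^i. \tag{4.11}$$

*Case 1: (i) holds and $w\xi^2\le2c/(mp_0\sqrt k)$.* Take $\epsilon=0$. Let $p,p'$ be independent draws from $\Pi$, and put
$$Z=\frac{m(p-p_0)(p'-p_0)}{p_0(1-p_0)}.$$
Then $\mathbb EZ=0$ and $|Z|\le1$. The $\chi^2$ divergence for one machine is
$$\mathbb E(1+Z/m)^m-1\le\mathbb Ee^Z-1\le\mathbb EZ^2\le4(mp_0w\xi^2)^2\le16c^2/k .$$
For $k$ machines it is at most $e^{16c^2}-1$, which suffices for small $c$.

*Case 2: (ii) holds and $s=0$.* Take $\epsilon=0$. The total variation distance is at most $km/T\le c/\log2$.

*Case 3: all remaining situations.* By the definition of $\ell$, we now have $s\ge1$, and in (i) we have $w\xi^2p_0^2/2\le c/T_2^2$. Put
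$$D=1+\lceil\log(2+s)\rceil,\qquad\bar p=D/(2e^2m).$$
For large $n$, $\bar p\le1$ and $\Pi$ is supported in $[0,\bar p]$.

Let $\Lambda f=\Pi(f)-f(p_0)$. Take $r=2$ in (i) and $r=1$ in (ii). Taylor's theorem gives
$$|\Lambda f|\le c\,T_r^{-r}\sup_{[0,\bar p]}|f^{(r)}| . \tag{4.12}$$
By (4.2), the norm of $\Lambda$ on polynomials of degree at most $D$, with the supremum norm on $[0,\bar p]$, is at most
$$A:=c\,(4e^2mD/T_r)^r\le Ccs/k .$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[0,\bar p]$, of total variation norm at most $A$, that agrees with $\Lambda$ on these polynomials. Since $\Lambda1=0$, the measures $\sigma_\pm$ have a common mass $\rho\le A$. Set
$$\Pi_0=\frac{\delta_{p_0}+\sigma_+}{1+\rho},\qquad\Pi_1=\frac{\Pi+\sigma_-}{1+\rho}.$$
These priors have the required form, with $\epsilon\le A$.

Let $f$ be as in (4.11), and let $R$ be its remainder after Taylor expansion of degree $D$ at zero. On $[0,\bar p]$, for $i=0,1,2$,
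$$|R^{(i)}|\le(2m)^i\frac{(D/e^2)^{D+1-i}}{(D+1-i)!}\le(2m)^ie^{2-D}.$$
Using (4.12), we obtain
$$|\Pi_1(f)-\Pi_0(f)|\le|\Lambda R|+|\sigma(R)|\le2Ae^{2-D}.$$
This bounds the total variation distance for one machine. For $k$ machines, the distance is at most $2kAe^{2-D}\le C'c$. A small $c$ completes the proof. $\square$

*Proof of Theorem 3.1.* Sufficiency follows from Theorems 2.1 and 2.2. For necessity, suppose that $d\ell^2$ is bounded away from zero along a subsequence, and that honest intervals $I_j$ have the oracle property. Fix $0<\eta<(1-\delta)/2$, and put
$$1-\xi=v_{\alpha/4}/v_{3/4},\qquad p_0=1/\{(1-\xi)T\}.$$
By (4.1), $\xi^2=O(1/d)$ and $1-\xi$ is bounded away from zero. Hence $mp_0\to0$ and $\ell(1/p_0)\ge(1-\xi)\ell$. Lemma 4.4(i) therefore applies along the subsequence with a fixed $w>0$.

Let $\alpha'\in[\alpha/2,\alpha)$. If $p_j=p_0$, then $O_j(\alpha')$ misses its target with probability $\alpha'$. If $p_j=p_0(1-\xi)$, the target is $\{(1-\xi)T\}^\gamma$ by (4.10), and the sample is within distance $o(1)$ of a Pareto sample. The coverage probability is then at most
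$$\mathbb P\{(1-\xi)V_j\ge v_{\alpha'/2}\}+o(1)\le1/4+o(1).$$

Under $\mathbb P_1$, the oracle intervals therefore miss independently, each with probability at least $(1-w)\alpha'+3w/8-o(1)$. Since $\alpha<1/4$, we can fix $\alpha'$ close enough to $\alpha$ that this exceeds $\alpha+2\tau$ for some $\tau>0$. With $\mathbb P_1$-probability tending to one, more than $(\alpha+\tau)k$ oracle intervals miss.

Let $E$ be the event that $I_j\subset O_j(\alpha')$ for all but at most $\tau k$ machines. The oracle property holds along every sequence in $\mathcal P(s)$, so $\mathbb P(E)\to1$ uniformly on $\mathcal P(s)$. By Lemma 4.4, $\mathbb P_1(E)\ge1-2\eta-o(1)$. Hence more than $\alpha k$ of the $I_j$ miss with $\mathbb P_1$-probability at least $1-2\eta-o(1)>\delta$. This contradicts honesty. $\square$

*Proof of Theorem 3.2.* Apply Lemma 4.4 with $\eta/3$ in place of $\eta$. In each case, $\Pi$ is uniform on two points $p_-<p_+$.

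(a) Take $p_0=2/T$, $w=1$ and $\xi=c'\ell$. Here $\ell=O(1)$ and $\ell(T/2)\ge\ell/2$. For small $c'$, condition (i) holds and $\xi\le1/2$. By (4.10), $\log\{q(p_+)/q(p_-)\}\ge2\gamma\xi$.

(b) Take $p_0=1/(CT_2)$ and $w=\xi=1$. Condition (i) holds for large $C$, because $\ell(CT_2)\to\infty$ as $C\to\infty$, uniformly in $n$. By (4.10), $q(p_+)=(2T)^\gamma$ and $q(p_-)\le(CT_2)^\gamma$.

(c) Use (ii). Then $q(p_-)=T^\gamma$ and $q(p_+)=(2/p_0)^\gamma$, where $p_0$ may be arbitrarily small.

In each case, an interval containing both $q(p_-)$ and $q(p_+)$ has length at least $\lambda$. Call any other interval *short*.

In each case we also have $\tau:=m(p_+-p_-)\to0$. The laws of a sample under $p_\pm$ can therefore be written as $(1-\tau)P+\tau P_\pm$, with a common component $P$. Under $\mathbb P_1$, call a machine *blind* if its parameter is drawn from $\Pi$ and its sample from $P$. All but $o_P(k)$ machines are blind.

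Given the data and the set of blind machines, the parameters of the blind machines are independent and uniform on $\{p_-,p_+\}$. Each blind machine with a short interval thus misses with conditional probability at least $1/2$, independently of the others. If at least $k/2$ intervals are short, Hoeffding's inequality shows that at least $k/4-o_P(k)$ intervals miss.

Since $\alpha<1/4$, honesty implies that at least $k/2$ intervals are short with $\mathbb P_1$-probability at most $\delta+o(1)$. By Lemma 4.4, with $\mathbb P_0$-probability at least $1-\delta-2\eta/3-o(1)$, the configuration lies in $\mathcal P(s)$ and fewer than $k/2$ intervals are short. Conditioning on the configuration gives the result. $\square$
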